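# Why is a Field of Experts trapped between two Gaussians?

Claude

*Autonomous unpublished manuscript*

## Abstract

*Weiss and Freeman showed that the log partition function of a Field of Experts with Gaussian scale mixture potentials agrees with that of a Gaussian model, up to an error bounded independently of the filters. Their proof passes from potentials to energies, writes the energy as a minimum over probability vectors, and estimates this minimum from both sides.*

*We prove the same theorem, with the same constants, without any variational argument. Keeping only the widest mixture component gives the lower bound. Stretching every component to that width, at fixed height, gives the upper bound. The proof uses no auxiliary result.*

## 1. Introduction

A common way to assign a probability to an image is to apply a bank of linear filters and score each response with a potential $\Psi$. This approach was developed by Zhu and Mumford [10] and, with learned filters, in the Fields of Experts (FOE) model of Roth and Black [5]. Let $x\in\mathbb R^n$ be an image with $n$ pixels, and let $w_{ik}^Tx$ be the response of filter $k\in\{1,\dots,K\}$ at pixel $i$. The model is

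$$\Pr(x)=\frac1Z\prod_{i,k}\Psi(w_{ik}^Tx),\qquad Z=\int\prod_{i,k}\Psi(w_{ik}^Tx)\,dx. \tag{1}$$

The product has $M=nK$ factors. To compare the likelihoods of two filter banks one needs the partition function $Z$, which is generally hard to compute.

Weiss and Freeman [9, Theorem 1] bounded $Z$ on both sides by a Gaussian integral when $\Psi$ is a Gaussian scale mixture (GSM). Their argument rests on an "Energy Bound Lemma", which they derive from the variational description of mixtures that underlies the EM algorithm [2, 4].

Later work approaches such models in other ways. Schmidt, Gao and Roth [7] learn GSM potentials with a Gibbs sampler. Sohl-Dickstein and Culpepper [8] estimate partition functions of image models by annealed importance sampling. Kuric et al. [3, Proposition 2.1] show that, for positive, bounded, integrable potentials, $Z$ is finite exactly when the vectors $w_{ik}$ span $\mathbb R^n$. For the two-sided bound itself, the simplest earlier proof we know is the original one.

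Here we remove the variational part of that proof. The theorem, and the plan of integrating a pointwise comparison with the widest Gaussian, belong to Weiss and Freeman. Estimating a positive sum term by term is also standard, as in the familiar bounds on log-sum-exp [1, §3.1.5]. Our contribution is only to observe that this estimate already gives their theorem in full.

## 2. Analysis

### 2.1. The two models

A **GSM potential** is a sum of centered Gaussians,

$$\Psi(t)=\sum_{j=1}^J\frac{\pi_j}{\sigma_j}\,e^{-t^2/(2\sigma_j^2)},\qquad 0<\sigma_1\le\dots\le\sigma_J, \tag{2}$$

with $\pi_j\ge0$ and $\pi_J>0$. The weights need not sum to one, so any overall constant can be absorbed into them. We write $Z_{GSM}$ for the partition function (1) with this potential.

The comparison model is the **Gaussian FOE** with potential $e^{-t^2/2}$ and filters $w_k/\sigma_J$. Its partition function is

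$$Z_{GFOE}=\int\prod_{i,k}g(w_{ik}^Tx)\,dx,\qquad g(t)=e^{-t^2/(2\sigma_J^2)}. \tag{3}$$

We place no condition on the filters. Both partition functions lie in $(0,\infty]$, and we set $\ln\infty=\infty$.

### 2.2. Bounds for Gaussian scale mixtures

**Theorem 1 (Weiss and Freeman):** For any filters and any GSM potential,

$$\ln Z_{GFOE}+Ma\;\le\;\ln Z_{GSM}\;\le\;\ln Z_{GFOE}+Mb, \tag{4}$$

where

$$a=\ln\frac{\pi_J}{\sigma_J},\qquad b=\ln\sum_{j=1}^J\frac{\pi_j}{\sigma_j}.$$

**Proof:** The sum (2) is at least its last term. Each exponential in it is at most $g(t)$, because $\sigma_j\le\sigma_J$. Hence, for every real $t$,

$$e^a\,g(t)\;\le\;\Psi(t)\;\le\;e^b\,g(t). \tag{5}$$

Put $t=w_{ik}^Tx$, multiply these $M$ inequalities between positive numbers, and integrate over $x$:

$$e^{Ma}\,Z_{GFOE}\;\le\;Z_{GSM}\;\le\;e^{Mb}\,Z_{GFOE}.$$

Taking logarithms gives (4). ∎

**A note on normalization.** Equation 10 of [9] writes the Gaussian potential as $e^{-t^2}$, whereas the proof in [9] uses $e^{-t^2/2}$ (see equation 20 there). We follow the proof, and this choice is forced. When $J=1$ we have $a=b$, so (4) is an equality. Using $e^{-t^2}$ would multiply $Z_{GFOE}$ by $2^{-n/2}$ and break that equality whenever the integrals are finite.

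### 2.3. Summary: what has been removed?

Inequality (5) is the Energy Bound Lemma of [9] in exponentiated form. To reach it, the original proof introduces the energy $E=-\ln\Psi$ and quotes the identity

$$E(t)=\min_q\sum_j q_j\left(\frac{t^2}{2\sigma_j^2}-\ln\frac{\pi_j}{\sigma_j}+\ln q_j\right), \tag{6}$$

where $q$ ranges over probability vectors. This identity needs its own proof, usually through the nonnegativity of relative entropy. One side of the lemma then comes from a trial vector $q$. For the other side, the minimum is split into a linear problem and an entropy problem, and each is solved separately. Finally the result is exponentiated.

The first two sentences of our proof replace all of these steps. They use only that the terms of (2) are nonnegative and that the exponential is increasing. The final multiplication and integration are common to both proofs.

The direct argument also explains the constants: $e^a$ is the height of the widest component, and $e^b=\Psi(0)$ is the height of the whole potential. The gap $M(b-a)$ in (4) is therefore $M\ln(1/\rho)$, where $\rho$ is the fraction of the peak supplied by the widest component.

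## 3. Discussion

The bounds of Weiss and Freeman come from comparing each component of a mixture with the widest one. The proof never uses the convolutional structure of the filters, and it never evaluates an integral. It therefore holds verbatim for any boundary conditions, and with $dx$ replaced in both models by any nonzero positive Borel measure. Examples are the regularized measure $e^{-\epsilon\|x\|^2}dx$, Lebesgue measure on zero-mean images, and counting measure on images with 256 gray levels.

One can also give each filter its own GSM potential and apply (5) to each factor with its own $a$, $b$ and $g$. We recall an extension of this kind in Schmidt's thesis [6] and claim no novelty for it. We have not been able to consult that text to compare its argument with ours.
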